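\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SOS}{\mathrm{SOS}}
\newcommand{\ud}{u_\mathrm{d}}
\newcommand{\Ln}{L_\mathrm{n}}
\newcommand{\tB}{\tilde{B}}

\title{\bf Rational control of uncertain bilinear systems:\\ A stability proof with a single test vector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Str\"asser, Berberich, and Allg\"ower. The theorem concerns discrete-time bilinear systems whose residual is proportionally bounded in the state and input, and it states that every solution of a certain sum-of-squares (SOS) program defines a globally exponentially stabilizing rational controller. The original proof passes through two Schur complements, the dualization lemma, and the S-procedure. We evaluate the SOS matrix at one explicit vector and apply the Cauchy--Schwarz inequality once. The hypotheses are unchanged. We also treat the application to Koopman-based sampled-data control, assuming a global error bound, a $C^1$ lifting that vanishes at the origin, and existence of solutions between samples. There, we obtain a global decay rate and an overshoot constant that is uniform on bounded sets. The constant is global under linear growth conditions, and an example shows that it need not be global otherwise.
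\end{abstract}

\noindent\textbf{Keywords:} Bilinear systems, robust control, sum-of-squares optimization, Koopman operator

\section{Introduction}\label{sec:introduction}
Koopman-based methods replace an unknown nonlinear control system by a lifted bilinear model that is fitted to data. A controller designed for this model comes with guarantees only if it tolerates the modeling error, see the survey~\cite{overview}. The SafEDMD framework~\cite{safedmd} provides error bounds that are proportional to the norms of the lifted state and the input. The design task then becomes a robust stabilization problem for a bilinear system.

For nominal discrete-time bilinear systems, Vatani, Hovd, and Olaru~\cite{vatani} designed rational controllers by sum-of-squares (SOS) optimization. Str\"asser, Berberich, and Allg\"ower~\cite[Thm.~2]{source} found an SOS condition that also covers the residual, and they applied it to sampled nonlinear systems in~\cite[Cor.~4]{source}. Their proof takes two Schur complements, factors the result, invokes the dualization lemma~\cite[Lm.~4.9]{scherer}, and concludes by the S-procedure with a rational multiplier. The later treatments known to us keep this route. The tutorial~\cite[Thm.~4]{tutorial} refers to the original proof, the output-feedback design~\cite[Thm.~4.7]{output} adapts it, and the set-membership design~\cite[Thm.~1]{xie} again combines Schur complements with dualization.

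In this paper, we prove~\cite[Thm.~2]{source} in full without any of these tools. The SOS matrix is positive semidefinite, so its quadratic form is nonnegative at every vector. We choose a vector for which the multiplier cancels and only the Lyapunov decrease and a Cauchy--Schwarz term remain. The choice draws on two classical ideas. Keeping the successor state as an argument of the quadratic form is familiar from de Oliveira and Skelton~\cite{oliveira}, and aligning vectors to realize the worst norm-bounded perturbation is the idea behind Petersen's lemma~\cite{petersen}. No result of either paper is needed.

For sampled nonlinear systems, we add a standard intersample estimate in the spirit of~\cite{nesic} and~\cite[Cor.~4.2]{safedmd}. Here, the word ``globally'' in~\cite[Cor.~4]{source} needs a qualification. Under the assumptions of that corollary and the conventions of SafEDMD, we show that all trajectories decay at one exponential rate, with an overshoot constant that is uniform on bounded sets of initial states. If one asks for a single constant on the whole state space, the corollary is false as stated. We give a counterexample and prove this stronger conclusion under linear growth conditions.

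Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:bilinear} contains the theorem and its new proof, and Section~\ref{sec:nonlinear} transfers it to nonlinear systems. Two examples follow in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} concludes.

\emph{Notation:}
The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm, $\otimes$ for the Kronecker product, and $\star$ for blocks determined by symmetry. Tuples of vectors are read as stacked columns. Let $\R[x,d]^{p\times q}$ be the set of $p\times q$ matrices of real polynomials in $x$ of degree at most $d$. The set $\SOS[x,2d]^p$ consists of the matrices $T^\top T$ with $T\in\R[x,d]^{q\times p}$ for some $q$. A scalar polynomial $s$ belongs to $\SOS_+[x,2d]$ if $s-\varepsilon\in\SOS[x,2d]^1$ for some $\varepsilon>0$.

\section{Problem setting}\label{sec:setting}
The plant is a control-affine system
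\begin{equation}\label{eq:plant}
    \dot x = f_c(x,u) = f(x)+\sum_{i=1}^m g_i(x)u_i,
    \qquad x\in\R^n,\quad u\in\R^m,\quad f(0)=0.
\end{equation}

\begin{assumption}\label{ass:regularity}
The map $f_c$ is continuous on $\R^n\times\R^m$, and it is Lipschitz in $x$ on a neighborhood of the origin.
\end{assumption}

The input is held at the value $u_k$ on $[k\Delta t,(k+1)\Delta t)$, where $\Delta t>0$, and we put $x_k=x(k\Delta t)$. For a lifting $\Phi(x)=(x,\phi_{n+1}(x),\dots,\phi_N(x))$, the surrogate model reads
\begin{equation}\label{eq:surrogate}
    \Phi(x_{k+1}) = A\Phi(x_k)+B_0u_k+\tB(u_k\otimes\Phi(x_k))+r(x_k,u_k).
\end{equation}
In~\cite{source}, the matrices $A$, $B_0$, $\tB$ come from the least-squares fit of SafEDMD, but their origin plays no role below.

We make explicit two conventions that are implicit in~\cite{source}. First, $\Phi$ is $C^1$ with $\Phi(0)=0$, as in SafEDMD~\cite{safedmd}. Second, the model~\eqref{eq:surrogate} is well defined: for every initial state and constant input, each maximal solution of~\eqref{eq:plant} exists on $[0,\Delta t]$ and its endpoints obey~\eqref{eq:surrogate}. Neither these conventions nor Assumption~\ref{ass:regularity} are used in Section~\ref{sec:bilinear}.

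\section{SOS-based stabilization of bilinear systems}\label{sec:bilinear}
We begin with the uncertain bilinear system
\begin{equation}\label{eq:bilinear}
    x_+ = Ax+B_0u+\tB(u\otimes x)+r.
\end{equation}
A residual $r\in\R^n$ is called admissible at $(x,u)$ if
\begin{equation}\label{eq:bound}
    \|r\|\le c_x\|x\|+c_u\|u\|.
\end{equation}
The following is~\cite[Thm.~2]{source} with explicit constants.

\begin{theorem}\label{thm:main}
Let $c_x,c_u>0$. Assume that $\alpha>0$, $\rho>0$, an $n\times n$ matrix $P=P^\top\succ0$, $\Ln\in\R[x,2\alpha-1]^{m\times n}$, and $\tau,\ud\in\SOS_+[x,2\alpha]$ satisfy
\begin{equation}\label{eq:sos}
    M:=\begin{bmatrix}
        \ud P-\tau I_n & 0 & 0 & \ud AP+B_0\Ln+\tB(\Ln\otimes x)\\
        \star & \frac{\tau}{2c_x^2}I_n & 0 & \ud P\\
        \star & \star & \frac{\tau}{2c_u^2}I_m & \Ln\\
        \star & \star & \star & \ud(P-\rho I_n)
    \end{bmatrix}
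    \in\SOS[x,2\alpha]^{3n+m}.
\end{equation}
Then the feedback
\begin{equation}\label{eq:controller}
    u=\mu(x)=\frac{1}{\ud(x)}\Ln(x)P^{-1}x
\end{equation}
renders the origin of~\eqref{eq:bilinear} globally exponentially stable. More precisely, with $\kappa=(\|P\|\|P^{-1}\|)^{1/2}$ and $\gamma=\rho/(2\|P\|)$, every closed-loop trajectory with admissible residuals satisfies
\begin{equation}\label{eq:decay}
    \|x_k\|\le\kappa e^{-\gamma k}\|x_0\|,\qquad k\ge0.
\end{equation}
\end{theorem}

\begin{proof}
Let $V(x)=x^\top P^{-1}x$. Fix $x\in\R^n$, $u=\mu(x)$, and an admissible $r$, and evaluate all polynomials at $x$, so that $M\succeq0$ and $\ud>0$. Choose unit vectors $a,b$ with $x=\|x\|a$ and $u=\|u\|b$, and define
\begin{equation}\label{eq:vector}
    p=P^{-1}x,\qquad q=P^{-1}x_+,\qquad
    v=\big(q,\;c_x\|q\|a,\;c_u\|q\|b,\;-p\big).
\end{equation}
We have $Pp=x$, $\Ln p=\ud u$, and $(\Ln\otimes x)p=(\Ln p)\otimes x$. Hence the three upper blocks in the last column of $M$ map $p$ to $\ud\,(x_+-r)$, $\ud x$, and $\ud u$. Listing the diagonal terms first, we get
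\begin{align*}
    0\le v^\top Mv
    ={}&\ud\big(q^\top Pq+p^\top Pp-\rho\|p\|^2\big)
      +\tau\|q\|^2\big(-1+\tfrac12+\tfrac12\big)\\
    &-2\ud\,q^\top x_+
      -2\ud\Big[\|q\|\big(c_x\|x\|+c_u\|u\|\big)-q^\top r\Big].
\end{align*}
The term with $\tau$ vanishes, and the square bracket is nonnegative by the Cauchy--Schwarz inequality and~\eqref{eq:bound}. Since $q^\top Pq=q^\top x_+=V(x_+)$ and $p^\top Pp=V(x)$, division by $\ud$ leaves
\begin{equation}\label{eq:lyapunov}
    V(x_+)\le V(x)-\rho\|P^{-1}x\|^2.
\end{equation}
Finally, $V(x)\le\|P\|\|p\|^2$ gives $V(x_+)\le(1-2\gamma)V(x)\le e^{-2\gamma}V(x)$. Iterating and using $\|x\|^2/\|P\|\le V(x)\le\|P^{-1}\|\|x\|^2$ proves~\eqref{eq:decay}.
\end{proof}

The proof is short because $q$ is formed from the \emph{true} successor $x_+$, residual included. Thus $V(x_+)$ appears directly and is never expanded, and the residual enters only through the inner product $q^\top r$. There is no need to square~\eqref{eq:bound}, to represent $r$ by an uncertain matrix, or to transform the inequality $M\succeq0$.

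The argument uses only $M(x)\succeq0$ and $\ud(x)>0$ at the current state, and all it asks of $\tau$ is that it cancels. For instance, it applies verbatim if the entries $\tau$, $\tau/(2c_x^2)$, $\tau/(2c_u^2)$ in~\eqref{eq:sos} are replaced by $\tau_x+\tau_u$, $\tau_x/c_x^2$, $\tau_u/c_u^2$ with two independent multipliers. Condition~\eqref{eq:sos} is the case $\tau_x=\tau_u=\tau/2$.

\section{Koopman-based sampled-data control}\label{sec:nonlinear}
We now return to the plant~\eqref{eq:plant} and apply Theorem~\ref{thm:main} to the lifted state $z=\Phi(x)$. As in~\cite{source}, this requires a bound on the surrogate error.

\begin{assumption}\label{ass:bound}
There are $c_x,c_u>0$ such that the residual in~\eqref{eq:surrogate} satisfies $\|r(x,u)\|\le c_x\|\Phi(x)\|+c_u\|u\|$ for all $x\in\R^n$ and $u\in\R^m$.
\end{assumption}

\begin{corollary}\label{cor:nonlinear}
In the setting of Section~\ref{sec:setting}, let Assumptions~\ref{ass:regularity} and~\ref{ass:bound} be satisfied, and let the hypotheses of Theorem~\ref{thm:main} hold with $z\in\R^N$ in place of $x\in\R^n$. Apply the sampled feedback $u_k=\mu(\Phi(x_k))$ to~\eqref{eq:plant}. Then, for every $R>0$, there is $C_R>0$ such that all closed-loop solutions with $\|x(0)\|\le R$ satisfy
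\begin{equation}\label{eq:ct-decay}
    \|x(t)\|\le C_R\,e^{-\gamma t/\Delta t}\|x(0)\|,\qquad t\ge0.
\end{equation}
The constant can be chosen independently of $R$ if, for some $\ell>0$ and all $x,u$,
\begin{equation}\label{eq:growth}
    \|\Phi(x)\|\le\ell\|x\|,\qquad \|f_c(x,u)\|\le\ell\big(\|x\|+\|u\|\big).
\end{equation}
\end{corollary}

\begin{proof}
We first bound the input. Given $z\in\R^N$, let $y$ be its closed-loop successor for zero residual, and pick $w\in\R^N$ with $\|w\|=c_u\|\mu(z)\|$. Both $w$ and $-w$ are admissible, so~\eqref{eq:decay} gives $\|y\pm w\|\le\kappa\|z\|$. Hence $c_u\|\mu(z)\|=\|w\|\le\kappa\|z\|$.

By Assumption~\ref{ass:bound}, $z_k=\Phi(x_k)$ is a closed-loop trajectory of~\eqref{eq:bilinear} with admissible residuals. As $\|x_k\|\le\|z_k\|$, Theorem~\ref{thm:main} yields
\begin{equation}\label{eq:samples}
    \|x_k\|+\|u_k\|\le\kappa(1+\kappa/c_u)\,e^{-\gamma k}\|\Phi(x_0)\|.
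\end{equation}
Suppose that~\eqref{eq:growth} holds. For $t\in[k\Delta t,(k+1)\Delta t]$, Gr\"onwall's inequality applied to $\|x(t)\|+\|u_k\|$ gives $\|x(t)\|\le e^{\ell\Delta t}(\|x_k\|+\|u_k\|)$. Together with~\eqref{eq:samples} and $k\ge t/\Delta t-1$, this proves~\eqref{eq:ct-decay} with the constant $\ell\kappa(1+\kappa/c_u)e^{\ell\Delta t+\gamma}$.

In the general case, it suffices to verify~\eqref{eq:growth} along the trajectories with $\|x_0\|\le R$. We use Kamke's convergence theorem~\cite[Ch.~II, Thm.~3.2]{hartman} in the following form: if all maximal solutions of a differential equation with continuous right-hand side exist on $[0,\Delta t]$, then every sequence of solutions with bounded initial values has a subsequence that converges uniformly on $[0,\Delta t]$. In particular, solutions starting in a bounded set are uniformly bounded on $[0,\Delta t]$. We apply this to $\dot x=f_c(x,u)$, $\dot u=0$ and the initial values $(x_k,u_k)$, which are bounded in terms of $R$ by~\eqref{eq:samples}. Thus all trajectories with $\|x_0\|\le R$ stay in one closed ball around the origin. On this ball, the $g_i$ are bounded. So are $\|f(x)\|/\|x\|$ and $\|\Phi(x)\|/\|x\|$ for $x\ne0$, since $f$ and $\Phi$ are continuous, vanish at the origin, and are Lipschitz near it. Hence~\eqref{eq:growth} holds on the ball for some $\ell=\ell(R)$.
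\end{proof}

In applications, the error bound is typically certified only on a compact set. Since~\eqref{eq:lyapunov} is a pointwise statement, it is enough to have the bound at the pairs $(x,\mu(\Phi(x)))$ with $x$ in a sublevel set $\Omega=\{x\mid V(\Phi(x))\le c\}$. By induction, the samples of a trajectory starting in $\Omega$ remain in $\Omega$. This set is bounded because $\|x\|\le\|\Phi(x)\|$, so the proof above gives~\eqref{eq:ct-decay} on $\Omega$ with a single constant.

\section{Examples}\label{sec:examples}
Both examples can be checked by hand. The first shows that~\eqref{eq:lyapunov} can hold with equality. The second shows that the dependence of $C_R$ on $R$ cannot be removed in general.

\subsection{Scalar system: Tightness of the Lyapunov inequality}
Let $n=m=1$, $A=5/4$, $B_0=1$, $\tB=0$, and $c_x=c_u=1/8$. For $P=\ud=1$, $\Ln=-1$, $\tau=1/2$, and $\rho=3/4$, the matrix $M$ is constant with
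\[
    v^\top Mv=\tfrac12\big(v_1+\tfrac12v_4\big)^2+16\big(v_2+\tfrac1{16}v_4\big)^2+16\big(v_3-\tfrac1{16}v_4\big)^2,
\]
so~\eqref{eq:sos} holds. The controller is $u=-x$, and the admissible residual $r=x/4$ gives $x_+=x/2$. The test vector~\eqref{eq:vector} is then $x\,(\tfrac12,\tfrac1{16},-\tfrac1{16},-1)$. It lies in the kernel of $M$, and~\eqref{eq:lyapunov} is an equality.

In general,~\eqref{eq:lyapunov} implies $V(x_+)-V(x)\le-\varepsilon\|x\|^2$ with $\varepsilon=\rho\|P\|^{-2}$. The proof in~\cite{source} states $\varepsilon=\rho\|P\|^2$, a slip that does not affect the theorem. Indeed, doubling $P$, $\Ln$, $\tau$, and $\rho$ above preserves~\eqref{eq:sos} and gives $V(x_+)-V(x)=-\tfrac38x^2$, where $\rho\|P\|^{-2}=\tfrac38$ and $\rho\|P\|^2=6$.

\subsection{Nonlinear system: Overshoot between samples}
Let $\Phi(x)=x$ and $\Delta t=\pi$, and consider
\[
    \dot x_1=-x_1-x_2,\qquad \dot x_2=x_1-x_2,\qquad \dot x_3=-2x_3+2x_1x_2+u,
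\]
where subscripts now denote coordinates. Every solution has the form $(x_1,x_2)=se^{-t}(\cos(t+\theta),\sin(t+\theta))$, so that
\[
    \tfrac{\mathrm d}{\mathrm dt}\big(e^{2t}x_3\big)=s^2\sin(2t+2\theta)+e^{2t}u.
\]
The sine integrates to zero over $[0,\pi]$. Therefore~\eqref{eq:surrogate} holds with $r=0$, $\tB=0$, and
\[
    A=\operatorname{diag}\big(-e^{-\pi},-e^{-\pi},e^{-2\pi}\big),\qquad B_0=\big(0,\,0,\,\tfrac12(1-e^{-2\pi})\big).
\]
As this model is exact, the least-squares fit recovers it from any full-rank data. Assumptions~\ref{ass:regularity} and~\ref{ass:bound} hold, and we take $c_x=c_u=1/4$.

Choose $\alpha=1$, $P=I_3$, $\Ln=0$, $\ud=1+\|x\|^2$, $\tau=\ud/2$, and $\rho=1/2$. Then $M=\ud M_0$ for a constant matrix $M_0$ with
\[
    v^\top M_0v=\tfrac12\|v_1+2Av_4\|^2+\big\|2v_2+\tfrac12v_4\big\|^2+4v_3^2+v_4^\top\big(\tfrac14I_3-2A^\top A\big)v_4 .
\]
Since $\|A\|^2=e^{-2\pi}<1/8$, we have $M_0\succeq0$, and~\eqref{eq:sos} follows. Thus all hypotheses of~\cite[Cor.~4]{source} are met, and the resulting controller is $\mu=0$. However, the solution starting at $(s,0,0)$ has $x_3(t)=s^2e^{-2t}\sin^2t$, whence
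\[
    \frac{\|x(\pi/2)\|}{\|x(0)\|}\ge e^{-\pi}s\to\infty\qquad\text{as }s\to\infty.
\]
No estimate $\|x(t)\|\le Ce^{-\beta t}\|x(0)\|$ can therefore hold on all of $\R^3$.

\section{Conclusion}\label{sec:conclusion}
We derived the robust stabilization theorem of~\cite{source} for bilinear systems, under its original hypotheses, from one evaluation of the SOS matrix and the Cauchy--Schwarz inequality. For sampled nonlinear systems in the SafEDMD setting with a global error bound, the same inequality gives a global decay rate and an overshoot constant that is uniform on bounded sets. A global overshoot constant requires a further hypothesis, and linear growth of the lifting and the vector field suffices.

\end{document}
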